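\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}{Lemma}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rdm}{\mathfrak{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}

\title{Sauer's bound fails for real-valued classes:\\ The price of pooling local features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classifiers that score each of $Q$ local patterns with one real-valued function and then pool the scores. For binary scores, Sauer's lemma shows that pooling multiplies the VC dimension by $O(\log Q)$. The real-valued analogue of that lemma would bound the $\ell_\infty$ metric entropy on $n$ points by $O(d\log n)$, where $d$ is the fat-shattering dimension at a comparable scale. Whether this holds is a question going back to Alon, Ben-David, Cesa-Bianchi and Haussler (1997) and to Rudelson and Vershynin (2006). We show that it does not: for every fixed ratio of the two scales, the entropy can be as large as $d(\log n)^{1+c}$ with $c>0$. As a result, Lipschitz pooling can cost more than a factor $\log Q$. For max pooling, the rule used with shapelets and in multiple-instance learning, we prove the optimal factor $O(\log Q)$ for every class of features, with no loss of scale.
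\end{abstract}

\section{Introduction}
Many classifiers look for a good local match. A shapelet classifier compares a short template with each of the $Q$ windows of a time series and keeps the best score. \citet{suehiro} studied ensembles of such classifiers with scores given by a kernel. They asked how the richness of the local features governs generalization, and proved bounds that are logarithmic in $Q$ for particular kernels or under a geometric condition on the sample.

For an arbitrary class $F$ of real-valued features, richness is measured by the fat-shattering dimension $\fat_\gamma(F)$. One expects pooling to multiply it by $O(\log Q)$, as happens for binary features. This would follow from a real-valued Sauer lemma, namely from absolute constants $C,c>0$ such that
\begin{equation}\label{eq:conj}
\ln N_\infty(F,t)\le C\,\fat_{ct}(F)\,\ln(n/t)\qquad(0<t<1/2)
\end{equation}
for every class $F$ of $[0,1]$-valued functions on $n$ points. Here $N_\infty(F,t)$ is the covering number at radius $t$ in the maximum norm. Estimates of this covering number also underlie the characterization of uniform Glivenko--Cantelli classes and the classical margin bounds. All known estimates that are linear in the dimension have a power of $\log n$ greater than one.

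Our main result is that \eqref{eq:conj} is false, already at $t=1/4$. A power greater than one is necessary for every fixed $c$. The counterexample also gives a pooling rule, a maximum of minima, that costs more than $\log Q$.

The expected bound for shapelet classifiers therefore cannot come from a general covering estimate. We prove it by a different argument: max pooling multiplies $\fat_\gamma$ by $O(\log Q)$ for every class and every $\gamma$. This gives a risk bound for ensembles of arbitrary local features. A slightly weaker statement holds for every convex pooling rule.

\subsection{Related work}
\citet{abch} bounded the entropy at a fixed scale by $O(d\log^2 n)$. \citet[Theorem 4.4]{rv} improved this to
\begin{equation}\label{eq:rv}
\ln N_\infty(F,t)\le C\,d\,\ln\!\Big(\frac{n}{dt}\Big)\ln^{\varepsilon}\!\Big(\frac{2n}{d}\Big),\qquad d=\fat_{c\varepsilon t}(F),
\end{equation}
for every $\varepsilon\in(0,1)$, leaving open whether the last factor is needed. Our result shows that \eqref{eq:rv} has the correct form, up to the relation between $\varepsilon$ and the scale. For partial concept classes, \citet{ahhm} showed that disambiguation can require superpolynomially many total concepts. That is a lower bound on a chromatic number at a single scale, whereas refuting \eqref{eq:conj} requires a packing and a small dimension at a much finer scale. \citet{aiyer} obtain entropy $O(\log n)$ for a fixed class, with a constant depending on the class. This is compatible with our examples, in which $d$ grows with $n$.

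\citet{st} proved the factor $O(\log Q)$ for the VC dimension of multiple-instance classes and showed that it is optimal. For the fat-shattering dimension they lose further logarithms and a constant in the scale. Related bounds with extra logarithms are due to \citet{fr} and \citet{vss}. For maxima of functions drawn from several classes of total dimension $\Delta$, \citet{ak} proved the bound $O(\Delta\log^2\Delta)$ and asked whether the square can be removed. Corollary~\ref{coro:risk} removes it.

The closest construction to ours is the counterexample of \citet{openai} to the duality conjecture for metric entropy. From it we take the use of symmetric tensors over a finite field, of their contractions along generic directions, and of functions graded by the number of contractions needed to annihilate a difference. To make the fat-shattering dimension small we add a tournament that selects the direction of contraction, a grading by random sets with two densities, and Lemma~\ref{lemm:transfer}. The use of sunflowers with random sprinkling follows \citet{razborov} and \citet{rossman}. The proof for max pooling uses the permutation argument of \citet{vc}. The two 2026 preprints are described from recollection, and no proof below depends on them.

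\section{Preliminaries}
Let $\calP$ be a set of \emph{patterns} and $F$ a class of functions $\calP\to\Real$. An \emph{instance} is a sequence $\bx=(\bx^{(1)},\dots,\bx^{(Q)})\in\calP^Q$. A \emph{pooling rule} is a map $\psi:\Real^Q\to\Real$ with $|\psi(v)-\psi(v')|\le\|v-v'\|_\infty$. It defines the class
\[
H_{F,\psi}=\big\{\bx\mapsto\psi\big(f(\bx^{(1)}),\dots,f(\bx^{(Q)})\big)\;\big|\;f\in F\big\}.
\]
For a distribution $\mathcal D$ over instances with labels in $\{-1,1\}$, let $\mathcal E_{\mathcal D}(g)$ be the error probability of $\mathrm{sign}(g)$. For a labeled sample $S$, let $\mathcal E_{S,\rho}(g)$ be the fraction of examples with $y\,g(\bx)<\rho$. We write $[m]=\{1,\dots,m\}$.

We use three classical facts.
\begin{itemize}
\item A family of subsets of $[N]$ of VC dimension at most $d$, where $1\le d\le N$, has at most $(eN/d)^d$ members \citep{sauer}.
\item A \emph{sunflower} is a family of sets any two of which have the same intersection, called the core. The parts outside the core are the petals. Any family of more than $i!(p-1)^i$ sets of size $i$ contains a sunflower with $p$ members \citep{er}.
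\item For every $w$ there is a tournament on $O(w^22^w)$ vertices in which every set of at most $w$ vertices is beaten by a single vertex outside it \citep{erdos}.
\end{itemize}

\paragraph{Example: Kernelized shapelets}
Let $\Phi$ be the feature map of a kernel, let $F=\{z\mapsto\langle\mathbf u,\Phi(z)\rangle\mid\mathbf u\in U\}$, and let the patterns of an instance be the windows of a time series. Then $H_{F,\max}$ is the class $H_U$ of \citet{suehiro}, and their ensembles form its convex hull.

\section{Dimension and risk bounds for pooled classes}
We measure complexity in the following two ways.

\begin{defi}
Points $z_1,\dots,z_m$ are $\gamma$-shattered by $F$ if there are thresholds $\theta_1,\dots,\theta_m$ and functions $f_A\in F$, $A\subseteq[m]$, with $f_A(z_i)\ge\theta_i+\gamma$ for $i\in A$ and $f_A(z_i)\le\theta_i-\gamma$ for $i\notin A$. The supremum of such $m$ is $\fat_\gamma(F)$. The Rademacher complexity on $S=(z_1,\dots,z_m)$ is $\Rdm_S(F)=\frac1m\E\sup_{f\in F}\sum_i\sigma_if(z_i)$, where the $\sigma_i$ are independent uniform signs.
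\end{defi}

The next two results are known.

\begin{lemm}[{\citealp[Corollary 6.1]{mohri}}]\label{lemm:margin}
Fix $\rho,\delta>0$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, every $g\in\mathrm{conv}(H)$ satisfies
$\mathcal E_{\mathcal D}(g)\le\mathcal E_{S,\rho}(g)+\frac2\rho\Rdm_S(H)+3\sqrt{\ln(2/\delta)/(2m)}$.
\end{lemm}

\begin{lemm}[\citealp{rv}]\label{lemm:dudley}
For an absolute constant $C$, every class $F$ and every sample $S$ of size $m$,
\[
\Rdm_S(F)\le C\int_0^\infty\sqrt{\min\{1,\fat_\gamma(F)/m\}}\,d\gamma .
\]
\end{lemm}
Lemma~\ref{lemm:dudley} is their combinatorial form of Dudley's integral, applied to the restriction of $F$ to $S$.

The standard analysis of pooling runs as follows. If $m$ instances are $\gamma$-shattered by $H_{F,\psi}$, then $F$ contains $2^m$ functions that are pairwise $2\gamma$-separated on the $mQ$ patterns involved. Under \eqref{eq:conj} this would give $m=O(d\log(mQ/\gamma))$ with $d$ the dimension of $F$ at a scale proportional to $\gamma$. We show that both the assumption and the conclusion fail.

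\subsection{Main theorems}
\begin{theo}\label{theo:main}
For every integer $M\ge2$ there is $c_M>0$ with the following property. For arbitrarily large $n$, there are a set $\calP$ of $n$ patterns and a class $F$ of at least two functions $\calP\to\{0,\frac1M,\dots,1\}$ such that
\begin{enumerate}
\item[(i)] for any distinct $f,f'\in F$ there is $z\in\calP$ with $f(z)=1$ and $f'(z)=0$;
\item[(ii)] $\ln|F|\ge\fat_{1/M}(F)\,(\ln n)^{1+c_M}$.
\end{enumerate}
\end{theo}
By (i), $N_\infty(F,1/4)=|F|$ and $\fat_{1/M}(F)\ge1$. Taking $M\ge4/c$ refutes \eqref{eq:conj} for any given $C$ and $c$.

\begin{theo}\label{theo:pool}
\begin{enumerate}
\item[(i)] For every $F$, $Q$ and $\gamma>0$,
\[
\fat_\gamma(H_{F,\max})\le3000\,\fat_\gamma(F)\ln(Q+1).
\]
\item[(ii)] There are absolute constants $C,c>0$ such that, if $F$ is $[0,1]$-valued, $\psi$ is a convex pooling rule and $0<\gamma\le1/2$, then
\[
\fat_\gamma(H_{F,\psi})\le C\gamma^{-2}\big(1+\fat_{c\gamma}(F)\big)\ln(6Q/\gamma).
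\]
\item[(iii)] For every $M\ge2$ and arbitrarily large $Q$, there are a finite $[0,1]$-valued class $F$ and a pooling rule $\psi$, which is a maximum of minima of coordinates, such that
\[
\fat_{1/2}(H_{F,\psi})\ge\fat_{1/M}(F)\,(\ln Q)^{1+c_M/2}>0 .
\]
\end{enumerate}
\end{theo}

Part (i) is optimal up to the constant. To see this, put $b=\lfloor\log_2Q\rfloor+1$ and $\calP=[d]\times\{0,1\}^b$. Let $F$ consist of the indicators of sets with exactly one pattern in each block $\{a\}\times\{0,1\}^b$, so that $\fat_{1/2}(F)=d$. For each block and each $i\in[b]$, form an instance from the patterns of that block whose $i$th bit is $1$, with repetitions if necessary. These $db$ instances are $1/2$-shattered.

\begin{coro}\label{coro:risk}
(i) Fix $F$ and $\rho,\delta>0$. With probability at least $1-\delta$, every $g\in\mathrm{conv}(H_{F,\max})$ satisfies
\[
\mathcal E_{\mathcal D}(g)\le\mathcal E_{S,\rho}(g)+\frac C\rho\int_0^\infty\sqrt{\min\Big\{1,\frac{\fat_\gamma(F)\ln(Q+1)}m\Big\}}\,d\gamma+3\sqrt{\frac{\ln(2/\delta)}{2m}},
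\]
where $C$ is absolute.

(ii) For any classes $F_1,\dots,F_Q$ on $\calP$, the class $\{\max_jf_j\mid f_j\in F_j\}$ has $\gamma$-fat-shattering dimension at most $3000\ln(Q+1)\sum_j\fat_\gamma(F_j)$.
\end{coro}
\begin{proof}
Part (i) follows from Theorem~\ref{theo:pool}(i) and Lemmas~\ref{lemm:margin} and~\ref{lemm:dudley}. For (ii), the functions $(z,j)\mapsto f_j(z)$ on $\calP\times[Q]$ form a class of dimension at most $\sum_j\fat_\gamma(F_j)$. Apply Theorem~\ref{theo:pool}(i) to the instances $((z,1),\dots,(z,Q))$.
\end{proof}

\subsection{Proof outline}
The functions in Theorem~\ref{theo:main} are indexed by symmetric tensors in dimension $r$. A pattern stores only one contraction of a tensor, which makes $\ln|F|/\ln n$ of order at least $r$. The value of a function at a pattern records how easily further contractions annihilate the difference of the two tensors. The main task is to show that only $O(r^{1-\varepsilon})$ patterns can be shattered. This is done in Section~\ref{sec:construction}.

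For the upper bounds in Theorem~\ref{theo:pool}, we choose a random labeling of a shattered sample and reveal the best pattern in a few instances. A second labeling consistent with this information must agree with the first on the revealed patterns. By the next lemma it still disagrees on a constant fraction of the sample, which a class of small dimension does not allow.

\begin{lemm}\label{lemm:resample}
Let $A$ be a uniformly random subset of $[m]$, and let $Z$ be a finitely valued random variable with mutual information $I(A;Z)\le m/10$ in nats. If $A'$ is a conditionally independent copy of $A$ given $Z$, then $\E|A\setminus A'|\ge m/5$.
\end{lemm}
Lemma~\ref{lemm:resample} and Theorem~\ref{theo:pool} are proved in the supplemental material.

\section{Construction of the class}\label{sec:construction}
Fix $M\ge2$ and let $r$ be sufficiently large in terms of $M$. Implied constants in this section and in the proofs of its lemmas may depend on $M$. Put
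\[
k=3^{M-1},\qquad \kappa=k(k+1),\qquad D_i=\binom{r+i-1}{i},\qquad w=k^2\,k!\,D_k^{\,k}.
\]
For $0\le j\le M-1$, put
\[
\varepsilon_j=(2\kappa+5)^{j-M},\qquad\alpha_j=2^jr^{-1-\varepsilon_0},\qquad\beta_j=r^{-1-\varepsilon_0+\varepsilon_j},\qquad\delta_j=4^{j-M}.
\]

Let $V$ be the vertex set of an Erd\H{o}s tournament for $w$, so $\ln|V|=O(w)$. Let $\calT$ be the family of subsets of $V$ of size at most $w$. For each $T\in\calT$, fix a vertex $t(T)\notin T$ that beats every vertex of $T$. Then
\begin{equation}\label{eq:tour}
t(T')\notin T\quad\text{whenever $t(T')$ equals or beats $t(T)$.}
\end{equation}
For $\alpha\le\beta$, let $W(T;\alpha,\beta)$ be the random subset of $V$ that contains $t(T)$, contains each vertex of $T$ with probability $\alpha$, and contains each remaining vertex with probability $\beta$, all independently.

Let $q$ be a prime, and let $R_i$ be the space of homogeneous polynomials of degree $i$ in $x_1,\dots,x_r$ over $\mathbb F_q$. Its dimension is $D_i$. Let $X$ be the dual space of $R_k$. Given linear forms $\omega_v\in R_1$ for $v\in V$, write $\omega_\tau=\prod_{v\in\tau}\omega_v$.

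\begin{defi}
A set $\tau\subseteq V$ with $|\tau|\le k$ is a \emph{zero} of $s\in X$ if $s$ vanishes on $\omega_\tau R_{k-|\tau|}$.
\end{defi}
The empty set is a zero only of $s=0$. A superset of a zero is a zero if its size is at most $k$. Therefore
\begin{equation}\label{eq:sum}
\text{if $\tau,\tau'$ are zeros of $s,s'$ and $|\tau\cup\tau'|\le k$, then $\tau\cup\tau'$ is a zero of $s\pm s'$.}
\end{equation}

The first lemma says that, for generic forms, a nonzero functional has few zeros.

\begin{lemm}\label{lemm:generic}
There are a prime $q\ge|\calT|$ with $\ln q\le r^{O(1)}$ and forms $\omega_v$ such that every nonzero $s\in X$ has the following properties.
\begin{enumerate}
\item[(i)] The union of the inclusion-minimal zeros of $s$ belongs to $\calT$.
\item[(ii)] A random subset of $V$ that contains each vertex independently with probability $\alpha_{M-1}$ contains a zero of $s$ with probability less than $1/2$.
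\end{enumerate}
\end{lemm}

The second lemma is purely combinatorial. It provides a subset $A$ of indices that no family of small sets can single out, once the densities may be raised a little. For a family $\calZ$ of subsets of $V$, let $\Pi_\calZ(T;\alpha,\beta)$ be the probability that $W(T;\alpha,\beta)$ contains a member of $\calZ$. This is nondecreasing in $\alpha$ and $\beta$.

\begin{lemm}\label{lemm:transfer}
For $\delta\in(0,1)$ there is $C_0=C_0(k,\delta)\ge2$ such that the following holds. Let $0<2\alpha\le\beta\le1/2$ and $N=C_0(\beta/\alpha)^\kappa$. Let $T_1,\dots,T_m\in\calT$, with repetitions allowed and $m\ge C_0N\ln(mw+2)$. Suppose that the vertices $t(T_l)$ are all equal or all distinct. Put $\beta'=\beta$ in the first case and $\beta'=\beta+N/m$ in the second. Then there is a nonempty proper subset $A$ of $[m]$ such that, for every family $\calZ$ of sets of size at most $k$,
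\[
\max_{i\notin A}\Pi_\calZ(T_i;2\alpha,\beta')\ \ge\ \min_{l\in A}\Pi_\calZ(T_l;\alpha,\beta)-\delta .
\]
\end{lemm}
Both lemmas are proved in the supplemental material. Fix $q$ and the forms as in Lemma~\ref{lemm:generic}.

\begin{defi}
For $T\in\calT$ and $0\le j\le M-1$, the \emph{level} $L_j(T)$ is the set of $s\in X$ such that, with probability at least $1-\delta_j$, the set $W(T;\alpha_j,\beta_j)$ contains a zero $\tau$ of $s$ with $t(T)\in\tau$ and $|\tau|\le3^j$.
\end{defi}
We have $0\in L_0(T)\subseteq\dots\subseteq L_{M-1}(T)$. Since $\tau$ must contain $t(T)$, membership in a level depends only on the restriction of $s$ to $\omega_{t(T)}R_{k-1}$.

\begin{lemm}\label{lemm:level}
Let $0\le j\le M-2$ and $(T_l,y_l)\in\calT\times X$ for $l\in[m]$. Suppose that for every $A\subseteq[m]$ there is $s_A\in X$ with
\[
s_A-y_l\in L_j(T_l)\quad(l\in A),\qquad s_A-y_l\notin L_{j+1}(T_l)\quad(l\notin A).
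\]
Then $m<4r^{1-\varepsilon_0}$.
\end{lemm}
\begin{proof}
Put $m_1=\lceil r^{(\kappa+1)\varepsilon_j}\rceil$ and $m_2=\lceil r^{1-(\kappa+2)\varepsilon_j}\rceil$. Then $m_1\le m_2\le r$ and $m_1m_2\le4r^{1-\varepsilon_0}$. If the conclusion fails, then the vertices $t(T_l)$ include $m_1$ equal ones or $m_2$ distinct ones. Keep only those indices, so that $m=m_1$ or $m=m_2$ respectively.

We apply Lemma~\ref{lemm:transfer} with $(\alpha,\beta,\delta)=(\alpha_j,\beta_j,\delta_0)$. Here $N\le C_0r^{\kappa\varepsilon_j}$ and $\ln(mw+2)=O(\ln r)$, so its hypotheses hold for large $r$. Moreover $2\alpha_j=\alpha_{j+1}$, and
\[
\beta'\le\beta_j+\frac N{m_2}\le r^{\varepsilon_j-1}+C_0r^{(2\kappa+2)\varepsilon_j-1}\le r^{(2\kappa+4)\varepsilon_j-1}\le\beta_{j+1}.
\]

Let $A$ be the set given by that lemma. Put $s^*=s_{[m]}$, and let $\calZ$ be the family of zeros of $s_A-s^*$ of size at most $2\cdot3^j$. For $l\in A$, both $s_A-y_l$ and $s^*-y_l$ lie in $L_j(T_l)$. By \eqref{eq:sum}, $\Pi_\calZ(T_l;\alpha_j,\beta_j)\ge1-2\delta_j$. Hence there is $i\notin A$ for which $W(T_i;\alpha_{j+1},\beta_{j+1})$ contains a member of $\calZ$ with probability at least $1-3\delta_j$.

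We also have $s^*-y_i\in L_j(T_i)$. So, with probability at least $1-\delta_j$, the same random set contains a zero of $s^*-y_i$ that includes $t(T_i)$ and has size at most $3^j$. The union of the two zeros includes $t(T_i)$, has size at most $3^{j+1}\le k$, and is a zero of $s_A-y_i$ by \eqref{eq:sum}. As $4\delta_j=\delta_{j+1}$, we get $s_A-y_i\in L_{j+1}(T_i)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Let $\calP$ be the set of pairs $(T,y)\in\calT\times X$, where $(T,y)$ and $(T,y')$ are identified if $y$ and $y'$ agree on $\omega_{t(T)}R_{k-1}$. For $s\in X$, define
\[
f_s(T,y)=\frac1M\big|\{0\le j\le M-1\mid s-y\in L_j(T)\}\big| .
\]
This is well defined on $\calP$. Let $F=\{f_s\mid s\in X\}$.

\emph{Separation.} Let $s\ne y$, and let $T$ be the union of the minimal zeros of $s-y$. By Lemma~\ref{lemm:generic}(i), $T\in\calT$. If $W(T;\alpha_j,\beta_j)$ contains a zero of $s-y$, then it contains one inside $T$, where its density is $\alpha_j\le\alpha_{M-1}$. By Lemma~\ref{lemm:generic}(ii), this has probability less than $1/2<1-\delta_j$. Thus $f_s(T,y)=0$, while $f_y(T,y)=1$. This proves (i) and shows that $|F|=q^{D_k}$.

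\emph{Dimension.} Consider patterns that are $1/M$-shattered. At each of them, every high value exceeds every low value by at least $2/M$. So for each such $(T,y)$ there is $j\le M-2$ such that high values have $s-y\in L_j(T)$ and low values have $s-y\notin L_{j+1}(T)$. Grouping the patterns by $j$ and applying Lemma~\ref{lemm:level} gives
\[
d:=\fat_{1/M}(F)\le4Mr^{1-\varepsilon_0}.
\]

\emph{Counting.} We have $n\le|\calT|\,q^{D_{k-1}}\le q^{2D_{k-1}}$ and $D_k/D_{k-1}\ge r/k$. Therefore
\[
\ln|F|\ge\frac r{2k}\ln n\ge\frac{r^{\varepsilon_0}}{8Mk}\,d\ln n .
\]
Finally, $\ln n\le r^{a}$ for some $a=a(M)$, and $n\ge|\calT|$ tends to infinity with $r$. So (ii) holds with $c_M=\varepsilon_0/(2a)$ for all large $r$.
\end{proof}

\paragraph{Remark.}
Convexity of the class does not rescue \eqref{eq:conj}. Let $F^*$ be the convex hull of $F\cup(-F)$. On $m$ points, Lemma~\ref{lemm:dudley} gives
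\[
\Rdm_S(F^*)\le2\Rdm_S(F)+m^{-1/2}\le C\big(1/M+\sqrt{d/m}\big)
\]
with $C$ absolute. A $\gamma$-shattered sample has Rademacher complexity at least $\gamma$, so $\fat_{2C/M}(F^*)\le M^2d$. After rescaling to $[0,1]$, the classes $F^*\supseteq F$ also violate \eqref{eq:conj}.

\section{Conclusion}
The $\ell_\infty$ entropy of a real-valued class is not bounded by a constant times its fat-shattering dimension times $\log n$, whatever fixed loss of scale is allowed. Lipschitz pooling inherits this obstruction, while max pooling costs only the optimal factor $\log Q$. Our exponent $c_M$ is very small, and \eqref{eq:rv} shows that the best exponent is $O(1/M)$. Its true order remains open. The results concern generalization only, and we make no claim about the cost of training.

\section{Supplemental material}

\subsection{Proof of Lemma~\ref{lemm:resample}}
\begin{proof}
Let $p_i=\Pr[i\in A\mid Z]$. Pinsker's inequality and the independence of the events $i\in A$ give
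\[
2\sum_i\E(p_i-\tfrac12)^2\le\sum_iI(\mathbf 1[i\in A];Z)\le I(A;Z)\le\frac m{10}.
\]
Hence $\E|A\setminus A'|=\sum_i\E\,p_i(1-p_i)\ge m/4-m/20=m/5$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemm:generic}}
\begin{proof}
We first choose the forms so that the following holds for every $i\le k$ and every family $\calZ$ of subsets of $V$ of size at most $i$:
\begin{equation}\label{eq:generic}
\text{if }\sum_{\tau\in\calZ}\omega'_\tau R_{i-|\tau|}=R_i\text{ for some forms $\omega'_v\in R_1$, then }\sum_{\tau\in\calZ}\omega_\tau R_{i-|\tau|}=R_i .
\end{equation}
Such an equality is witnessed by a nonzero $D_i\times D_i$ determinant, each row of which is the coefficient vector of some $\omega'_\tau$ times a monomial. There are at most $(k+1)((|V|+1)^kD_k)^{D_k}$ determinants of this form. Each is a polynomial of degree at most $kD_k$ in the coefficients of the forms. Put
\[
q_0=k(k+1)D_k\big((|V|+1)^kD_k\big)^{D_k}+(|V|+1)^w ,
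\]
and take a prime $q\in(q_0,2q_0]$. Then $q\ge|\calT|$ and $\ln q\le r^{O(1)}$. The product of those determinants that are nonzero polynomials over $\mathbb F_q$ has degree less than $q$, so it is nonzero at some point. That point gives forms satisfying \eqref{eq:generic}. Now fix $s\ne0$.

(i) Suppose that $D_k$ minimal zeros of equal size form a sunflower with core $\sigma$, and put $i=k-|\sigma|$. The petals are nonempty, disjoint and of size at most $i$. Since $D_i\le D_k$, we can assign a separate petal to each monomial of degree $i$. Choose the $\omega'_v$ on that petal to be variables whose product divides the monomial. By \eqref{eq:generic}, the spaces $\omega_\pi R_{i-|\pi|}$, with $\pi$ ranging over the petals, span $R_i$. Multiplying by $\omega_\sigma$ shows that $s$ vanishes on $\omega_\sigma R_i$. So $\sigma$ is a zero, contradicting minimality.

By the sunflower lemma, there are at most $k!D_k^{\,k}$ minimal zeros of each size $1,\dots,k$. Their union has at most $w$ vertices.

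(ii) Suppose that the probability is at least $1/2$. Put $b=\lfloor1/(r\alpha_{M-1})\rfloor$, which is at least $2^{-M}r^{\varepsilon_0}$. Give each vertex an independent uniform label $(c,i,a)\in[r]\times[k]\times[b]$, and set $\omega'_v=x_c$ for a vertex with that label.

Fix a monomial $x_{c_1}\cdots x_{c_k}$. For $a\in[b]$, let $W^a$ consist of the vertices labeled $(c_i,i,a)$ for some $i\in[k]$. Call $a$ \emph{successful} if $W^a$ contains a zero $\tau$ of $s$ whose vertices have distinct second coordinates. In that case $\omega'_\tau$ divides the monomial. The set $W^a$ has density $1/(rb)\ge\alpha_{M-1}$. Given $W^a$, the second coordinates of its vertices are independent and uniform. So $a$ is successful with probability at least $k^{-k}/2$.

The indicators of the events ``vertex $v$ has label $\lambda$'' are negatively associated \citep{dr}. In particular, for decreasing events that depend on disjoint sets of these indicators, the probability that all occur is at most the product of their probabilities. The failures of the different $a$ are such events. Hence no $a$ is successful with probability at most $(1-k^{-k}/2)^b$, which is less than $1/D_k$ for large $r$.

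By a union bound, there is a labeling for which every monomial of degree $k$ is divisible by $\omega'_\tau$ for some zero $\tau$ of $s$. By \eqref{eq:generic}, the spaces $\omega_\tau R_{k-|\tau|}$ over all zeros $\tau$ span $R_k$. Thus $s=0$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lemm:transfer}}
\begin{proof}
Write $t_l=t(T_l)$, and put
\[
\eta=\delta/20,\qquad b=\lceil(\beta/\alpha)^k\ln(1/\eta)\rceil,\qquad N_0=(k+1)!\,(2b)^{k+1}.
\]
For large $C_0$ we have $N_0\le\eta N$.

\emph{Step 1: the set $A$.} For $\sigma\subseteq V$ with $|\sigma|\le k+1$, put $G_\sigma=\{i\in[m]\mid\sigma\cap T_i=\emptyset\}$. This set depends only on $\sigma\cap\bigcup_iT_i$, so there are at most $(mw+1)^{k+1}$ such sets. Let $\mathcal G$ be the family of unions of at most $N/\eta$ of them. Then $[m]\in\mathcal G$ and $|\mathcal G|\le(mw+2)^{(k+1)N/\eta}$. For large $C_0$ we have $2|\mathcal G|e^{-\eta^2m/2}<1$. By Hoeffding's inequality for a uniformly random subset, there is $A\subseteq[m]$ with
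\begin{equation}\label{eq:balance}
\big||G\cap A|-|G\setminus A|\big|\le\eta m\qquad\text{for all }G\in\mathcal G .
\end{equation}
In particular, $A$ and its complement $A^c$ have at least $m/4$ elements each. Now fix $\calZ$, and let $p=\min_{l\in A}\Pi_\calZ(T_l;\alpha,\beta)$.

\emph{Step 2: a coupling.} Let $\xi_v$, $v\in V$, be independent and uniform on $[0,1]$, and set
\[
W_0=\{v\mid\xi_v\le\alpha\},\qquad W_1=\{v\mid\alpha<\xi_v\le\beta\},\qquad W_2=\{v\mid\alpha<\xi_v\le2\alpha\}.
\]
The set $\{t_l\}\cup W_0\cup(W_1\setminus T_l)$ has the law of $W(T_l;\alpha,\beta)$. Let $B$ be the set of $l\in A$ for which it contains a member of $\calZ$. Then $\E|B|\ge p|A|$. For each $l\in B$, choose such a member as a function of $(W_0,W_1)$, and let $\tau_l$ be its part outside $\{t_l\}\cup W_0$. Thus $\tau_l\subseteq W_1\setminus T_l$ and $|\tau_l|\le k$.

Independently of the $\xi_v$, let $J\subseteq[m]$ contain each index independently with probability $N/m$. Define
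\[
G=\bigcup_{l\in J\cap B}G_{\{t_l\}\cup(\tau_l\setminus W_2)} .
\]
If $i\in G$, then a member of $\calZ$ is contained in
\[
\{t_i\}\cup W_0\cup W_2\cup\big((W_1\cup\{t_l\mid l\in J\})\setminus T_i\big).
\]
Since the $t_l$ are all equal or all distinct, this set includes vertices independently. It includes those of $T_i$ with probability $2\alpha$, and the others apart from $t_i$ with probability at most $\beta'$. Hence
\begin{equation}\label{eq:dom}
\Pi_\calZ(T_i;2\alpha,\beta')\ge\Pr[i\in G]\qquad(i\in[m]).
\end{equation}

\emph{Step 3: $G$ contains most of $B$.} Condition on $(W_0,W_1)$. Call $i\in B$ \emph{supported} if there are $b$ indices $l\in(J\cap B)\setminus\{i\}$ such that $t_l\notin T_i$ for each of them and the sets $\tau_l\cap T_i$ are pairwise disjoint.

We claim that at most $N_0$ elements of $J\cap B$ are unsupported. Suppose not. Pad their sets $\tau_l$ to size $k+1$ with distinct dummy elements and apply the sunflower lemma. This gives $2b+1$ unsupported indices whose sets $\tau_l$ pairwise intersect in a common core. Among them there is an index $i$ such that $t_l$ equals or beats $t_i$ for at least $b$ of the other indices $l$. This is clear if the vertices are equal, and otherwise follows by averaging in the tournament. By \eqref{eq:tour}, these $t_l$ lie outside $T_i$. The core is contained in $\tau_i$ and so misses $T_i$. Therefore the sets $\tau_l\cap T_i$ are pairwise disjoint and $i$ is supported. This contradiction proves the claim.

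Whether $i$ is supported is independent of whether $i\in J$. The claim thus gives
\[
\frac Nm\sum_{i\in B}\Pr[i\text{ is unsupported}]\le N_0\le\eta N .
\]
Each vertex of $W_1$ lies in $W_2$ independently with probability at least $\alpha/\beta$, and independently of $J$. A supported index $i$ belongs to $G$ as soon as one of its $b$ disjoint sets $\tau_l\cap T_i$ lies in $W_2$. Given $J$, this fails with probability at most $(1-(\alpha/\beta)^k)^b\le\eta$. Altogether $\E|B\setminus G|\le2\eta m$, and so
\[
\E|G\cap A|\ge p|A|-2\eta m .
\]

\emph{Step 4: passing to $A^c$.} By Markov's inequality, $|J|\le N/\eta$ with probability at least $1-\eta$, and then $G\in\mathcal G$. Applying \eqref{eq:balance} to $G$ and to $[m]$, we obtain
\[
\E|G\setminus A|\ge\E|G\cap A|-2\eta m\ge p|A^c|-5\eta m\ge(p-\delta)|A^c| .
\]
So some $i\notin A$ has $\Pr[i\in G]\ge p-\delta$, and \eqref{eq:dom} completes the proof.
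\end{proof}

\subsection{Proof of Theorem~\ref{theo:pool}}
\begin{proof}
In (i) and (ii), we may assume that the right-hand side is finite. Let $\bx_1,\dots,\bx_m$ be $\gamma$-shattered by the pooled class, with thresholds $\theta_i$ and features $f_A\in F$ for $A\subseteq[m]$.

(i) Let $d=\fat_\gamma(F)$. For $i\in A$, let $J_A(i)\in[Q]$ be an index $j$ maximizing $f_A(\bx_i^{(j)})$. For $i\notin A$, put $J_A(i)=0$. If $m\ge1$, then the pattern of $\bx_1$ with index $J_{\{1\}}(1)$ is $\gamma$-shattered, so we may assume $d\ge1$. Put $N=300d$, and suppose that $m\ge10N\ln(Q+1)$.

Draw $A\subseteq[m]$ and $i_1,\dots,i_N\in[m]$ uniformly and independently. Call $B\subseteq[N]$ \emph{realized} if there is $A'\subseteq[m]$ with
\[
i_l\in A\setminus A'\quad(l\in B),\qquad J_{A'}(i_l)=J_A(i_l)\quad(l\notin B).
\]
Suppose that the realized sets shatter $K\subseteq[N]$. Then $i_l\in A$ for every $l\in K$. For such $l$, let $z_l$ be the pattern of $\bx_{i_l}$ with index $J_A(i_l)$. If $A'$ realizes $B$, then $f_{A'}(z_l)\le\theta_{i_l}-\gamma$ for $l\in K\cap B$, and $f_{A'}(z_l)\ge\theta_{i_l}+\gamma$ for $l\in K\setminus B$. So the $z_l$ are $\gamma$-shattered by $F$, and $|K|\le d$. By Sauer's lemma, at most $(300e)^d$ sets are realized. All sets of size $2d$ are equally likely to be realized, so
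\begin{equation}\label{eq:upper}
\Pr\big[\,[2d]\text{ is realized}\,\big]\le\frac{(300e)^d}{\binom{300d}{2d}}\le\frac{(300e)^d}{150^{2d}}=\Big(\frac e{75}\Big)^d<25^{-d}.
\end{equation}

On the other hand, let $Z=(i_l,J_A(i_l))_{l>2d}$. The indices are independent of $A$, so $I(A;Z)\le N\ln(Q+1)\le m/10$. Draw $A'$ from the conditional law of $A$ given $Z$, using fresh randomness. Then $J_{A'}(i_l)=J_A(i_l)$ for $l>2d$, and $(A,A')$ is independent of $i_1,\dots,i_{2d}$. By Jensen's inequality and Lemma~\ref{lemm:resample},
\[
\Pr\big[\,[2d]\text{ is realized}\,\big]\ge\E\big(|A\setminus A'|/m\big)^{2d}\ge25^{-d}.
\]
This contradicts \eqref{eq:upper}.

(ii) By Lemma~\ref{lemm:dudley}, for suitable absolute constants $c,C'$ there is an integer $N\le C'\gamma^{-2}(1+\fat_{c\gamma}(F))$ such that $\Rdm_S(F)\le\gamma/20$ for every sample of size $N$. Suppose that $m\ge10N\ln(6Q/\gamma)$.

Let $v_{A,i}=(f_A(\bx_i^{(j)}))_{j\in[Q]}$. A subgradient of $\psi$ at $v_{A,i}$ has $\ell_1$ norm at most $1$, so its entries are dominated in absolute value by a probability vector $\pi_{A,i}$. For $i\in A\setminus A'$, convexity gives
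\[
2\gamma\le\psi(v_{A,i})-\psi(v_{A',i})\le\sum_j\pi_{A,i}(j)\,\big|f_A(\bx_i^{(j)})-f_{A'}(\bx_i^{(j)})\big| .
\]
Let $\mu_A$ be the law of $\bx_i^{(j)}$ when $i$ is uniform and $j\sim\pi_{A,i}$. Then
\[
\|f_A-f_{A'}\|_{L_1(\mu_A)}\ge2\gamma|A\setminus A'|/m .
\]

Draw $A$ uniformly. Given $A$, draw $N$ independent pairs $(i_l,j_l)$ as above, and let $z_l$ be the corresponding patterns. Put $Z=(i_l,j_l,\lfloor5f_A(z_l)/\gamma\rfloor)_{l\le N}$. Then $I(A;Z)\le N\ln(6Q/\gamma)\le m/10$. For a conditionally independent copy $A'$ of $A$ given $Z$, Lemma~\ref{lemm:resample} yields $\E\|f_A-f_{A'}\|_{L_1(\mu_A)}\ge2\gamma/5$.

However, $|f_A(z_l)-f_{A'}(z_l)|\le\gamma/5$ for every $l$. Symmetrization and the contraction lemma \citep{mohri}, applied conditionally on $A$, give
\begin{align*}
\E\|f_A-f_{A'}\|_{L_1(\mu_A)}
&\le\frac\gamma5+\E\sup_{f\in F}\Big(\|f_A-f\|_{L_1(\mu_A)}-\frac1N\sum_l|f_A(z_l)-f(z_l)|\Big)\\
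&\le\frac\gamma5+2\cdot\frac\gamma{20}<\frac{2\gamma}5 ,
\end{align*}
a contradiction.

(iii) Take $F$ and $\calP$ from Theorem~\ref{theo:main}. Add two patterns $\mathbf 0$ and $\mathbf 1$ on which every function equals $0$ and $1$ respectively. This does not change the fat-shattering dimension. Put $m=\lfloor\log_2|F|\rfloor$ and $Q=n+m$, and choose distinct functions $f_A\in F$ for $A\subseteq[m]$. Let $\bx_i$ list the $n$ original patterns in a fixed order, followed by $m$ further entries, of which the $i$th is $\mathbf 1$ and the rest are $\mathbf 0$.

Let $v_{A,i}$ be the vector of scores of $f_A$ on $\bx_i$, and let $O(A,i)$ be the set of positions at which it equals $1$. If $(A',i')\ne(A,i)$, then $v_{A',i'}$ vanishes somewhere on $O(A,i)$. This follows from the last $m$ entries when $i\ne i'$, and from Theorem~\ref{theo:main}(i) when $A\ne A'$. Define
\[
\psi(v)=\max_{(A,i):\,i\in A}\ \min_{j\in O(A,i)}v_j .
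\]
This is a pooling rule, and $\psi(v_{A,i})=\mathbf 1[i\in A]$. Hence $\fat_{1/2}(H_{F,\psi})\ge m$. Since $m\le n\log_2(M+1)$, we have $\ln Q\le2\ln n$ for large $n$. Therefore, for large $n$,
\[
m\ge\ln|F|\ge\fat_{1/M}(F)(\ln n)^{1+c_M}\ge\fat_{1/M}(F)(\ln Q)^{1+c_M/2}. \qedhere
\]
\end{proof}

\end{document}
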